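# The Square Root Stays: Exactly Optimal Learning Curves for Low-Memory Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale-invariant optimizers store $O(d)$ numbers and are unaffected by a rescaling of the coordinates. Least squares stores $d^2$ numbers and is unaffected by any invertible linear change of the features. We determine exactly what can be achieved below quadratic memory. The setting is one-pass Gaussian linear regression with $td$ samples, $d\to\infty$, and a covariance $\Sigma$ of given spectrum and unknown orientation. For every spectrum, positive noise level and $t$, we identify the smallest risk attainable by any algorithm with $o(d^2)$ bits of memory. It is approached by fixed affine combinations of finitely many runs of plain SGD with deterministic step sizes. For gapless spectra and low noise, the optimal sample complexity is $\operatorname{tr}(\Sigma^{1/2})\,\lambda_{\min}^{-1/2}\log(1/\varepsilon)$, up to a factor logarithmic in the condition number. This can be polynomially smaller than the guarantee of accelerated SGD.

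## 1 Introduction

We study the basic generalized linear model (GLM),
$$\min_{w\in\mathbb R^d}\ \mathbb E\,(x^\top w-y)^2,\qquad x\sim N(0,\Sigma),\quad y=x^\top w_*+\sigma\zeta,\tag{1}$$
where $\zeta\sim N(0,1)$ is independent of $x$. Independent samples arrive one at a time and cannot be revisited. The excess risk is $\mathcal E(w)=(w-w_*)^\top\Sigma(w-w_*)$.

Statistically, $\Sigma$ does not matter: least squares on $n>d+1$ samples has expected excess risk $\sigma^2d/(n-d-1)$. Inexpensive optimizers, in contrast, slow down when $\Sigma$ is ill-conditioned, and adaptive methods try to undo this at little cost. Choudhury et al. (2024) showed that removing the square root from AdaGrad (Duchi et al., 2011) leads to a method, KATE, whose losses on GLMs do not depend on the scaling of individual features.

Ill-conditioning also comes from correlations, which rescaling need not remove. Momentum, limited-memory curvature estimates and sketches are meant to handle those. How well can any optimizer do if it cannot store a $d\times d$ matrix, and which optimizer is best? We answer both questions for (1) in high dimension.

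### 1.1 Related Work

**Faster low-memory methods.** Orabona et al. (2015) gave an earlier scale-invariant method, and Kunstner et al. (2023) search for the best diagonal preconditioner. Jain et al. (2018) accelerate SGD for least squares, and Chen et al. (2026) treat GLMs. Kelner et al. (2022) exploit gaps in the spectrum. For power-law spectra, Ferbach et al. (2025) and Yarotsky (2025) improve on the exponents of SGD. Our explicit upper bound borrows Yarotsky's idea of a transfer function with a corner of angle close to $2\pi$.

**Optimality within a class.** Exactly optimal methods are known within prescribed families of updates (Kinouchi and Caticha, 1992; Celentano et al., 2020; Pedregosa and Scieur, 2020). We restrict only the number of stored bits. The description of SGD by a Volterra equation is due to Paquette et al. (2021). Affine combinations of SGD runs appear in Richardson–Romberg extrapolation (Dieuleveut et al., 2020).

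**Memory lower bounds.** Building on Raz (2016), Sharan et al. (2019) proved that isotropic regression to very small error $\varepsilon$ with $d^2/4$ bits needs $\Omega(d\log\log(1/\varepsilon))$ samples. They conjectured a polynomial dependence on the condition number. OpenAI (2026) obtained $\Omega(d\log(1/\varepsilon))$ for noiseless isotropic regression. Marsden et al. (2022) and Menart et al. (2026) prove memory–query tradeoffs for convex optimization. These results bound orders of magnitude on hard instances. We know of no earlier exact characterization for general spectra.

| Method | Memory (bits) | Samples divided by $\log(1/\varepsilon)$ |
|---|---|---|
| SGD | $\tilde O(d)$ | $O(\kappa\operatorname{tr}\Sigma)$ |
| Accelerated SGD (Jain et al., 2018) | $\tilde O(d)$ | $O(\sqrt{\kappa\, d\operatorname{tr}\Sigma})$ |
| SGD ensembles (this work) | $\tilde O(d)$ | $O(\sqrt\kappa\,\operatorname{tr}(\Sigma^{1/2})\log\kappa)$ |
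| Any algorithm, gapless spectrum (this work) | $o(d^2)$ | $\Omega(\sqrt\kappa\,\operatorname{tr}(\Sigma^{1/2})/\log\kappa)$ |

*Table 1: Sample complexity for a spectrum in $[1/\kappa,1]$, $\kappa\ge2$, and $\sigma^2=\varepsilon/2$. First $d\to\infty$, then $\varepsilon\to0$. Memory is given as a function of $d$ alone.*

### 1.2 Main Contribution

- **An exactly optimal family of algorithms.** Affine combinations of plain SGD runs are asymptotically optimal among all algorithms with $o(d^2)$ bits. No constant factor is lost in risk or in sample size (Theorem 3.3).
- **A formula for the optimal learning curve.** The optimal risk is the value of a minimum-norm problem with explicit linear constraints (Theorem 3.4).
- **The cost of each spectrum.** The sample complexity is governed by $\operatorname{tr}(\Sigma^{1/2})$ (Theorem 3.5). For eigenvalues decaying like $j^{-a}$, ill-conditioning costs only a constant factor if $a<2$, and a polynomial factor if $a>2$ (Corollary 4.2).

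### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $[A,B]=AB-BA$. The mass of a measure $\rho$ is $|\rho|$. Sample $i$ arrives at time $i/d$, and for an interval $I$ we write $i\in I$ when $i/d\in I$.

Given a horizon $t$, let $\Delta_k=\{0<s_1<\dots<s_k<t\}$, with $s_0=0$ and $s_{k+1}=t$. The tuple $s\cup r$ lists the entries of $s$ and $r$ in increasing order.

## 2 Motivation and Algorithm Design

**From rescaling to rotation.** We fix the spectrum of $\Sigma$ and draw its eigenvectors uniformly at random. This isolates the ill-conditioning that is not aligned with the coordinates. A lower bound in this model also holds after any fixed rescaling of the features, because a learner can apply the rescaling itself.

**SGD ensembles.** A *schedule* is a piecewise continuous function $\eta:[0,t]\to[0,1]$.

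> **Algorithm 1: SGD ensemble**
>
> **Input:** schedules $\eta_1,\dots,\eta_m$ and real weights $c_1,\dots,c_m$ with sum $1$.
>
> 1. Set $w^{1}=\dots=w^m=0$.
> 2. For $i=1,\dots,\lfloor td\rfloor$ and each $l\le m$, update
> $$w^l\leftarrow w^l+\frac{\eta_l(i/d)}{d}\,x_i\,(y_i-x_i^\top w^l).$$
> 3. Return $\sum_l c_lw^l$.

The runs share the data and never interact. The weights may be negative.

To see why this family is rich, expand one run into products $x_{i_k}x_{i_k}^\top\cdots x_{i_2}x_{i_2}^\top x_{i_1}y_{i_1}$ with $i_1<\dots<i_k$. The coefficient of such a product is proportional to $\prod_j\eta(i_j/d)$. Linear combinations of these coefficients approximate any function of the ordered times, including those produced by momentum. Products that are out of time order are missing. We will show that they are out of reach of every algorithm with subquadratic memory.

## 3 Convergence Analysis

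### 3.1 Assumptions

The parameters $t,\sigma>0$ and $\kappa\ge1$ are fixed while $d\to\infty$. Put $n=\lfloor td\rfloor$ and $D=[1/\kappa,1]$.

**Assumption 3.1 (Data).** We have $\Sigma=O\Lambda O^\top$, where $O$ is Haar distributed on $SO(d)$. The matrix $\Lambda$ is deterministic and diagonal. Its entries lie in $D$, and their empirical law converges weakly to $\mu$. Given $\Sigma$, the target is $w_*\sim N(0,p(\Sigma)/d)$ for a continuous function $p:D\to(0,\infty)$.

The function $p$ describes how the signal is spread over the spectrum.

**Assumption 3.2 (Memory).** The learner keeps a state $S_i=\phi_i(S_{i-1},x_i,y_i)\in\{0,1\}^M$, with $M=o(d^2)$, and outputs $\hat w=\phi(S_n)$. The maps are arbitrary measurable functions. They may depend on $\Lambda,p,\sigma,t$ and on an independent random seed.

At $O(\log d)$ bits per number, this includes KATE, AdaGrad, Adam, and every quasi-Newton or sketching method that stores $o(d/\log d)$ vectors.

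### 3.2 Main Results

Define the measures
$$\nu(d\lambda)=\lambda p(\lambda)\mu(d\lambda)+\sigma^2\delta_0(d\lambda),\qquad \rho(d\lambda)=\lambda^2\mu(d\lambda).$$
For schedules $\eta,\eta'$, put $B(s)=\int_0^s(\eta+\eta')$, and let $K=K_{\eta,\eta'}$ solve
$$K(s)=\int e^{-\lambda B(s)}\nu(d\lambda)+\int_0^s\eta(r)\eta'(r)K(r)\int e^{-\lambda(B(s)-B(r))}\rho(d\lambda)\,dr.\tag{2}$$
Define
$$\mathcal R(t)=\inf\ \sum_{l,l'}c_lc_{l'}K_{\eta_l,\eta_{l'}}(t)-\sigma^2,\tag{3}$$
where the infimum is over all inputs of Algorithm 1.

**Theorem 3.3 (Optimality of SGD ensembles).** Let Assumption 3.1 hold.

(a) Every sequence of learners satisfying Assumption 3.2 has
$$\liminf_{d\to\infty}\mathbb E\,\mathcal E(\hat w)\ge\mathcal R(t).$$

(b) For every $\delta>0$, some SGD ensemble, chosen independently of $d$ and using $O(d\log d)$ bits, has
$$\limsup_{d\to\infty}\mathbb E\,\mathcal E(\hat w)\le\mathcal R(t)+\delta.$$
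This also holds conditionally on $O$, uniformly in $O$.

**Discussion on Theorem 3.3.** The curve $\mathcal R$ is optimal both on average and in the worst case over orientations. Raising the memory from $d\log^2d$ to $d^2/\log d$ bits brings no asymptotic gain. Neither do data-dependent step sizes, nonlinear updates or unlimited computation.

**The optimal curve.** A *kernel family* is a sequence $F=(F_k)_{k\ge0}$ of real functions $F_k(s;\lambda_0,\dots,\lambda_k)$, $s\in\Delta_k$, such that
$$\|F\|^2=\sum_{k\ge0}\|F_k\|^2=\sum_{k\ge0}\int_{\Delta_k}\!\int F_k^2\ \nu(d\lambda_0)\rho(d\lambda_1)\cdots\rho(d\lambda_k)\,ds<\infty.$$
We call $\lambda_j$ the *label* of the *slot* $[s_j,s_{j+1})$. The family is *consistent* if, for all $0\le j\le k$,
$$F_k(s;\dots,\lambda',\dots)-F_k(s;\dots,\lambda,\dots)=(\lambda'-\lambda)\int_{s_j}^{s_{j+1}}F_{k+1}(s\cup r;\dots,\lambda',\lambda,\dots)\,dr\tag{4}$$
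almost everywhere. The displayed labels replace $\lambda_j$. The measure for $\lambda$ is $\rho$. The measure for $\lambda'$ is $\nu$ if $j=0$ and $\rho$ otherwise.

**Theorem 3.4 (Variational formula).** The function $\mathcal R$ is continuous and nonincreasing, and
$$\mathcal R(t)+\sigma^2=\min\{\|F\|^2:\ F\text{ is consistent and }F_0(0)=1\}.$$

**Explicit rates.** Let $T(\varepsilon)$ be the least $t$ with $\mathcal R(t)\le\varepsilon$ when $\sigma^2=\varepsilon/2$. Least squares reaches this accuracy with $2d$ samples. Put
$$\bar\kappa=\int\sqrt{\kappa\lambda}\,\mu(d\lambda)=\lim_{d\to\infty}\frac{\sqrt\kappa\operatorname{tr}(\Sigma^{1/2})}{d},\qquad \mathrm{df}(\ell)=\int\min\{1,\lambda^2/\ell^2\}\,\mu(d\lambda).$$

**Theorem 3.5.** There are absolute constants $c,C>0$ with the following properties.

(a) For every $\beta\in[3/2,2)$,
$$\mathcal R(t)\le\sigma^2+\frac{C\,\mathcal R(0)}{(2-\beta)^2}\,e^{-\gamma t},\qquad \gamma=\frac{c\,(2-\beta)}{\int(\kappa\lambda)^{1/\beta}\mu(d\lambda)}.$$

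(b) Suppose $\kappa\ge2$ and $\mu$ has a density bounded away from zero on $D$. Then, for every $\ell\in[2/\kappa,1]$,
$$\liminf_{\varepsilon\to0}\frac{T(\varepsilon)}{\log(1/\varepsilon)}\ge c\sqrt{\kappa\ell}\ \mathrm{df}(\ell).$$

(c) Under the hypotheses of (b), for all sufficiently small $\varepsilon$,
$$\frac{c\,\bar\kappa}{\log\kappa}\le\frac{T(\varepsilon)}{\log(1/\varepsilon)}\le C\,\bar\kappa\log\kappa.$$

**Comparison with prior work.** In this notation, the guarantee for accelerated SGD is $(\int\kappa\lambda\,d\mu)^{1/2}$ in place of $\bar\kappa$. Theorem 3.5 moves the square root inside the integral. It also shows that, up to the logarithm, no low-memory method can go further on any gapless spectrum.

**Proof technique.** We correlate the output of an arbitrary learner with time-ordered products of centered sample matrices. In the limit, these correlations form a kernel family whose norm bounds the risk from below.

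The learner sees $\Sigma$ and $w_*$ only through the data. Integration by parts in these hidden variables therefore relates a product of length $k$ to the products with one more sample inserted. The memory bound eliminates insertions that violate time order, and what remains is (4). Finally, a Newton expansion shows that every solution of (4) is a limit of SGD ensembles.

**Scope.** The results are asymptotic in $d$, with $\kappa$ fixed and $\sigma>0$. They do not settle the conjecture of Sharan et al. (2019), which has noiseless labels and lets $\kappa$ grow with $d$. The optimal ensembles depend on $\mu,p,\sigma,t$, and we do not bound their size or weights.

## 4 Examples

**Corollary 4.1 (Isotropic features).** If $\Sigma=I$ and $p\equiv r_0$, then $\mathcal R(t)$ is the solution $r$ of
$$t=\log\frac{r_0}{r}+\sigma^2\Big(\frac1r-\frac1{r_0}\Big).$$
A single SGD run, with schedule $\mathcal R/(\mathcal R+\sigma^2)$, attains it.

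Thus the $d\log(1/\varepsilon)$ cost of limited memory has constant exactly one at every positive noise level.

**Corollary 4.2 (Power laws).** Let $\kappa\ge2$, and let $\mu$ have density proportional to $\lambda^{-1-1/a}$ on $D$. This corresponds to eigenvalues decaying like $j^{-a}$. For all sufficiently small $\varepsilon$, with implied constants depending only on $a$:

- if $0<a<2$, then $T(\varepsilon)\asymp\log(1/\varepsilon)$;
- if $a>2$, then $\kappa^{1/2-1/a}\lesssim T(\varepsilon)/\log(1/\varepsilon)\lesssim\kappa^{1/2-1/a}\log\kappa$.

For $a>1$, the corresponding guarantee for accelerated SGD is $\kappa^{1/2-1/(2a)}$.

## References

- Anderson, G., Guionnet, A., Zeitouni, O. (2010). *An Introduction to Random Matrices*. Cambridge University Press.
- Barnes, L., Han, Y., Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.
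- Celentano, M., Montanari, A., Wu, Y. (2020). The estimation error of general first order methods. *COLT*.
- Chen, Q., Ding, S., Fang, C. (2026). Accelerating single-pass SGD for generalized linear prediction. arXiv:2603.01951.
- Choudhury, S., Tupitsa, N., Loizou, N., Horváth, S., Takáč, M., Gorbunov, E. (2024). Remove that square root: A new efficient scale-invariant version of AdaGrad. *NeurIPS*.
- Dieuleveut, A., Durmus, A., Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*.
- Duchi, J., Hazan, E., Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*.
- Ferbach, D., Everett, K., Gidel, G., Paquette, E., Paquette, C. (2025). Dimension-adapted momentum outscales SGD. Preprint.
- Guichardet, A. (1972). *Symmetric Hilbert Spaces and Related Topics*. Springer.
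- Jain, P., Kakade, S., Kidambi, R., Netrapalli, P., Sidford, A. (2018). Accelerating stochastic gradient descent for least squares regression. *COLT*.
- Kelner, J., Marsden, A., Sharan, V., Sidford, A., Valiant, G., Yuan, H. (2022). Big-step-little-step: Efficient gradient methods for objectives with multiple scales. *COLT*.
- Kinouchi, O., Caticha, N. (1992). Optimal generalization in perceptrons. *Journal of Physics A*.
- Kunstner, F., Portella, V., Schmidt, M., Harvey, N. (2023). Searching for optimal per-coordinate step-sizes with multidimensional backtracking. *NeurIPS*.
- Marsden, A., Sharan, V., Sidford, A., Valiant, G. (2022). Efficient convex optimization requires superlinear memory. *COLT*.
- Menart, M., Nikolov, A., Shamir, O. (2026). Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827.
- OpenAI (2026). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.
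- Orabona, F., Crammer, K., Cesa-Bianchi, N. (2015). A generalized online mirror descent with applications to classification and regression. *Machine Learning*.
- Paquette, C., Lee, K., Pedregosa, F., Paquette, E. (2021). SGD in the large: Average-case analysis, asymptotics, and stepsize criticality. *COLT*.
- Pedregosa, F., Scieur, D. (2020). Acceleration through spectral density estimation. *ICML*.
- Raz, R. (2016). Fast learning requires good memory: A time-space lower bound for parity learning. *FOCS*.
- Sharan, V., Sidford, A., Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Yarotsky, D. (2025). Corner gradient descent. Preprint.

# Supplementary Material

## A Technical Lemmas

In Appendices A, B.1 and B.2, constants may depend on all fixed parameters, but not on $d$. A random quantity is $O(1)$ if all moments of its norm stay bounded, and $o(1)$ if they all tend to zero. Put $\tau(h)=\int h\,d\mu$ and $\bar\rho=\rho/|\rho|$. Inside matrix products, $h$ stands for $h(\Sigma)$.

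For an interval $I\subset(0,t]$, define
$$X_i=x_ix_i^\top-\Sigma,\qquad W_I=\frac1d\sum_{i\in I}X_i,\qquad N_I=\frac1d\sum_{i\in I}\sigma\zeta_ix_i.$$
We also draw *ghost* features $x_1',\dots,x_n'\sim N(0,\Sigma)$, independently of everything else given $\Sigma$. The learner never sees them. Define $X_i'$ like $X_i$, and put
$$\tilde W_I=\frac1d\sum_{i\in I}(X_i-X_i'),\qquad Y=\frac1d\sum_{i\le n}(x_ix_i^\top+x_i'x_i'^\top).$$
The centering cancels in $\tilde W_I$, so it is a function of the features and ghosts alone. Standard Gaussian norm bounds (Vershynin, 2018) show that $W_I,\tilde W_I,N_I,Y$ and $w_*$ are $O(1)$.

Take disjoint intervals $I_1<\dots<I_k$ and continuous functions $f_j$ on $D$. A *signal word* ($k\ge0$) and a *noise word* ($k\ge1$) are, respectively, the vectors
$$V=f_kW_{I_k}\cdots f_1W_{I_1}f_0\,w_*,\qquad V=f_kW_{I_k}\cdots W_{I_2}f_1N_{I_1}.$$
The *symbol* of $V$ is the kernel family $\varphi_V=\mathbf 1_{I_1\times\dots\times I_k}(s)\prod_jf_j(\lambda_j)$, supported on level $k$. Here $f_0(0)=0$ for a signal word, and $f_0=\mathbf 1_{\{0\}}$ for a noise word.

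**Lemma A.1 (Second moments).**

(a) For any two words, $\mathbb E\langle V,\Sigma V'\rangle\to\langle\varphi_V,\varphi_{V'}\rangle$.

(b) Let $\mathcal I$ be a set of $k$-tuples of distinct indices, in any order. Then
$$\mathbb E\Big\|d^{-k}\sum_{\mathbf i\in\mathcal I}f_kX_{i_k}\cdots f_1X_{i_1}f_0w_*\Big\|^2\le C|\mathcal I|/d^k.$$
The same bound holds with $\sigma\zeta_{i_1}x_{i_1}$ in place of $X_{i_1}f_0w_*$.

*Proof.* Given $(\Sigma,w_*)$, terms with different index sets are orthogonal. Signal terms are orthogonal to noise terms. For a function $B$ of $\Sigma$,
$$\mathbb E[X_iBX_i\mid\Sigma]=\operatorname{tr}(B\Sigma)\Sigma+\Sigma B\Sigma.$$

In (a), equal index sets occur in the same order. Apply the identity from the last sample to the first. After division by $d$, its second term is negligible, and its first term produces $\int f_jf_j'\,d\rho$. The innermost factor produces $\int f_0f_0'\,d\nu$. The number of common tuples is $d^k(\prod_j|I_j\cap I_j'|+o(1))$.

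In (b), each term has second moment $O(d^k)$, and at most $k!$ terms share an index set. ∎

**Lemma A.2 (Repeated samples).** Let $B$ be a fixed product of bounded functions of $\Sigma$ and of factors $W$ or $\tilde W$. Suppose their intervals are disjoint from each other and from $I$. Then
$$\frac1{d^2}\sum_{i\in I}(X_iBX_i-X_i'BX_i')=\frac{\operatorname{tr}(B\Sigma)}d\,\tilde W_I+o(1),$$
$$\frac1{d^2}\sum_{i\in I}X_iB\,\sigma\zeta_ix_i=\frac{\operatorname{tr}(B\Sigma)}d\,N_I+o(1).$$
If $B$ contains at least one factor $W$ or $\tilde W$, then $\operatorname{tr}(B)/d=o(1)$.

*Proof.* Dropping the centering terms changes the left sides by $O(1/d)$. Put $\epsilon_i=(x_i^\top Bx_i-\operatorname{tr}(B\Sigma))/d$. The Hanson–Wright inequality gives $\max_i|\epsilon_i|=o(1)$. The remaining errors are $d^{-1}\sum\epsilon_ix_ix_i^\top$, its ghost analogue, and $d^{-1}\sum\epsilon_i\sigma\zeta_ix_i$. Each has norm at most $\max_i|\epsilon_i|\cdot O(1)$.

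For the last claim, condition on everything except the samples of one factor. Then $\operatorname{tr}B$ is a centered Gaussian quadratic form with variance $O(1)$. ∎

The next lemma is the only place where the memory bound is used. Its first step, that a short message predicts little of a large random matrix, is a standard argument in communication-constrained estimation (e.g., Barnes et al., 2020).

**Lemma A.3 (Products out of time order).** Suppose the learner is deterministic and $\|\hat w\|\le C$. Let $I\subset(0,u]$ and $I'\subset(u,t]$ be intervals. Assume that:

- $z$ is determined by $\Sigma$, $w_*$ and the samples in $(0,u]\setminus I$, and $\mathbb E\|z\|\le C$;
- $B$ is determined by $\Sigma$ and the features after time $u$, and $\mathbb E[\|B\|^2\mid\Sigma]\le C$.

Then, for bounded $h$ and $Z\in\{W_{I'}z,\,N_{I'}\}$,
$$\mathbb E\langle\hat w,\,BW_IhZ\rangle\to0.$$

*Proof.* Let $\mathcal G$ be generated by $\Sigma$, $w_*$ and the samples in $(0,u]\setminus I$. Let $S$ be the state at time $u$, and put $\bar W=\mathbb E[W_I\mid\mathcal G,S]$.

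Condition on $\mathcal G$. For a symmetric $Q$ with $\|Q\|\le1$, the variable $\operatorname{tr}(QW_I)$ is a sum of at most $nd$ independent terms $a(\chi_1^2-1)$ with $|a|\le1/d$. Its log moment generating function at $\theta\in[0,d/4]$ is therefore at most $2t\theta^2$. The matrix $\operatorname{sign}(\bar W)$ takes at most $2^M$ values. The maximal inequality with $\theta=\sqrt M$ gives
$$\mathbb E[\|\bar W\|_*\mid\mathcal G]=\mathbb E[\operatorname{tr}(\operatorname{sign}(\bar W)W_I)\mid\mathcal G]\le C\sqrt M.$$
Since $\|\bar W\|_F^2\le\|\bar W\|_*\|\bar W\|$ and $\mathbb E[\|\bar W\|\mid\mathcal G]\le C$, we obtain $\mathbb E[\|\bar W\|_F\mid\mathcal G]\le CM^{1/4}$.

Given $(\mathcal G,S)$, the triple $(\hat w,B,Z)$ depends only on later samples. It is thus independent of $W_I$, and we may replace $W_I$ by $\bar W$. Moreover,
$$\mathbb E[ZZ^\top\mid\mathcal G,S]\preceq C(1+\|z\|^2)I/d.$$
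Conditional Cauchy–Schwarz bounds the absolute value of the expectation by
$$C\,\mathbb E\big[(1+\|z\|)\|\bar W\|_F\big]/\sqrt d=O\big((M/d^2)^{1/4}\big).\qquad∎$$

To a schedule $\eta$ we attach the family
$$F^\eta_k(s;\lambda)=\prod_{j=1}^k(-\eta(s_j))\ \exp\Big(-\sum_{j=0}^k\lambda_j\int_{s_j}^{s_{j+1}}\eta\Big).$$

**Lemma A.4 (Kernels of SGD).** The family $F^\eta$ is consistent, and $F_0^\eta(0)=1$. If $w,w'$ are the outputs of SGD with schedules $\eta,\eta'$, then, uniformly in $O$,
$$\sigma^2+\mathbb E[\langle w_*-w,\Sigma(w_*-w')\rangle\mid O]\to K_{\eta,\eta'}(t)=\langle F^\eta,F^{\eta'}\rangle.$$

*Proof.* To get (4), differentiate $\exp(-\lambda'\int_{s_j}^r\eta-\lambda\int_r^{s_{j+1}}\eta)$ in $r$ and integrate over the slot.

In the eigenbasis of $\Sigma$, let $q_l$ be the expected product of the $l$-th coordinates of the two errors. Initially $q_l=p(\Lambda_{ll})/d$, and one step gives
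$$q_l\leftarrow\Big(1-\frac{(\eta+\eta')\Lambda_{ll}}d+\frac{2\eta\eta'\Lambda_{ll}^2}{d^2}\Big)q_l+\frac{\eta\eta'\Lambda_{ll}}{d^2}\Big(\sigma^2+\sum_m\Lambda_{mm}q_m\Big).$$
This recursion does not involve $O$. Unrolling it yields a Riemann sum approximation of (2) for $\sigma^2+\sum_l\Lambda_{ll}q_l$, which converges by Gronwall's inequality. Finally, the $k$-th term of the Neumann series of (2) is $\langle F_k^\eta,F_k^{\eta'}\rangle$. ∎

**Lemma A.5 (Continuity).** For $h>0$,
$$\mathcal R(t+h)+\sigma^2\le\mathcal R(t)+\sigma^2\le e^{h/|\rho|}\big(\mathcal R(t+h)+\sigma^2\big).$$

*Proof.* For the first inequality, extend schedules by zero. For the second, map a family $F$ with horizon $t+h$ to the family with horizon $t$ given by
$$(\mathsf TF)_k(s;\lambda)=\sum_{j\ge0}(-1)^j\int_{t<r_1<\dots<r_j<t+h}\mathbb E\big[\lambda_k\cdots\lambda_{k+j-1}\,F_{k+j}(s\cup r;\lambda_0,\dots,\lambda_{k+j})\big]\,dr.$$
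The expectation is over independent $\lambda_{k+1},\lambda_{k+2},\dots\sim\bar\rho$. Labels are at most one, so Cauchy–Schwarz gives
$$\|\mathsf TF\|^2\le\sum_{j\ge0}\frac{(h/|\rho|)^j}{j!}\,\|F\|^2.$$

Consider the process on $(t,t+h)$ that starts at $\lambda_k$, leaves a label $\lambda$ at rate $\lambda\eta(r)$, and then draws a new label from $\bar\rho$. For $F=F^\eta$, the $j$-th summand is $F_k^{\eta|_{[0,t]}}(s;\lambda)$ times the probability of exactly $j$ jumps. Hence $\mathsf TF^\eta=F^{\eta|_{[0,t]}}$. Apply $\mathsf T$ to an ensemble and use Lemma A.4. ∎

For $0<\theta\le1$, put $\|F\|_\theta^2=\sum_k\theta^k\|F_k\|^2$.

**Lemma A.6 (Completeness).** Let $F$ be consistent and $\theta<1$. Then $F$ is a $\|\cdot\|_\theta$-limit of linear combinations of the families $F^\eta$.

*Proof.* Regard the labels of $(s;\lambda)$ as a right-continuous step function $\lambda(\cdot)$. For a family $g$ that does not depend on labels, and for a general family $F$, define
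$$(\mathsf Lg)_k(s;\lambda)=\sum_{j\ge0}\int_{\Delta_j}g_{k+j}(s\cup r)\prod_{l\le j}\lambda(r_l)\,dr,$$
$$(\mathsf MF)_k(s)=\sum_{j\ge0}\int_{\Delta_j}\mathbb E_z\Big[F_{k+j}(s\cup r;z)\prod_{l\le j}(-z(r_l))\Big]dr.$$
Here $z$ assigns independent $\bar\rho$-distributed labels to the slots of $s\cup r$.

*Boundedness.* By Cauchy–Schwarz,
$$\int_{\Delta_k}\Big(\int_{\Delta_j}|G(s\cup r)|\,dr\Big)^2ds\le\frac{t^j}{j!}\binom{k+j}j\int_{\Delta_{k+j}}G^2.$$
Also $\bar\rho\le C\nu$, and labels lie in $[0,1]$. So the $j$-th term of $(\mathsf MF)_k$ has squared norm at most
$$C\,\frac{(t/|\rho|)^j}{j!}\binom{k+j}j\|F_{k+j}\|^2,\tag{5}$$
with $C$ independent of $k$ and $j$. The same bound holds for $\mathsf L$, and both bounds hold with absolute values inside the integrals. For every $\epsilon>0$ we have $\binom{k+j}j\le(1+\epsilon)^{k+j}\epsilon^{-j}$. Young's convolution inequality then shows that $\mathsf L$ and $\mathsf M$ are bounded from $\|\cdot\|_{\theta_1}$ to $\|\cdot\|_{\theta_2}$ whenever $\theta_2<\theta_1$.

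*Newton expansion.* Rewrite (4) as
$$F_k(s;\dots,\lambda_j,\dots)=F_k(s;\dots,z,\dots)+(\lambda_j-z)\int_{s_j}^{s_{j+1}}F_{k+1}(s\cup r;\dots,\lambda_j,z,\dots)\,dr,$$
and average over $z\sim\bar\rho$. Repeat this on the shorter slot that still carries $\lambda_j$. Do so $m$ times for each of the $k+1$ original slots.

Any resulting term in which an original label remains an argument of $F$ has at least $m$ new points. By (5), the sum of these terms tends to zero in $L^2$ as $m\to\infty$, for fixed $k$. Therefore
$$F_k(s;\lambda)=\sum_{j\ge0}\int_{\Delta_j}\mathbb E_z\Big[F_{k+j}(s\cup r;z)\prod_{l\le j}\big(\lambda(r_l)-z(r_l)\big)\Big]dr.$$
Expand the product, and separate the points contributing $\lambda(r_l)$ from those contributing $-z(r_l)$. The sums converge absolutely by the bounds above, and the result is $F=\mathsf L\mathsf MF$.

*Density.* Fix $\theta_1\in(\theta,1)$. The label-free families $g^\eta_k(s)=\prod_j(-\eta(s_j))$ satisfy $\mathsf Lg^\eta=F^\eta$. They are the exponential vectors of a Fock space (Guichardet, 1972), and their span is $\|\cdot\|_{\theta_1}$-dense among label-free families.

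To verify this for our schedules, let $g$ be orthogonal to all $g^\eta$. Take $\eta=\sum_{l\le k}a_l\mathbf 1_{I_l}$ with $I_1<\dots<I_k$ and $a\in[0,1]^k$. The inner product extends to an entire function of $a$, which must vanish identically. Its coefficient of $a_1\cdots a_k$ is a nonzero multiple of $\int_{I_1\times\dots\times I_k}g_k$. Hence $g=0$.

Now approximate $\mathsf MF$ in $\|\cdot\|_{\theta_1}$ by combinations of the $g^\eta$, and apply $\mathsf L$. ∎

## B Proof of Main Results

### B.1 Proof of Theorem 3.3

**Part (a).** We construct a consistent family $F$ with $F_0(0)=1$ and
$$\|F\|^2\le\sigma^2+\liminf_{d\to\infty}\mathbb E\,\mathcal E(\hat w).\tag{6}$$
The claim then follows from Theorem 3.4, whose proof is independent of this one.

Fix the best random seed, up to an error $o(1)$. Replace $\hat w$ by $0$ whenever its norm exceeds a large constant. This does not increase the risk on the event $\|w_*\|^2\le2\max p$, and it costs $o(1)$ on the complement. We may therefore assume that the learner is deterministic and $\|\hat w\|\le C$.

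**Step 1: the kernels of the learner.** Pass to a subsequence attaining the lower limit in (6). By Lemma A.1(a), separability and a diagonal argument, along a further subsequence there is a family $F$ with
$$\mathbb E\langle w_*-\hat w,\Sigma V\rangle\to\langle F,\varphi_V\rangle\quad\text{for every word }V.$$
Symbols span a dense subspace of $\{F:F_0(0)=0\}$. We set $F_0(0)=1$, and Cauchy–Schwarz gives (6).

Let $F^0$ be the family of the zero schedule, and put $H=F^0-F$. Then $H_0(0)=0$ and $\mathbb E\langle\hat w,\Sigma V\rangle\to\langle H,\varphi_V\rangle$. Since $F^0$ is consistent, it suffices to prove (4) for $H$.

Write $\Phi(V)=\lim\mathbb E\langle\hat w,V\rangle$. For a signal word,
$$\Phi(V)=\int_{I_1\times\dots\times I_k}\int H_k(s;\lambda)\prod_{j=0}^k(f_ja_jb_j)(\lambda_j)\,\mu(d\lambda_j)\ ds,\tag{7}$$
where
$$a_j(\lambda)=\begin{cases}\lambda,&j<k,\\1,&j=k,\end{cases}\qquad b_j(\lambda)=\begin{cases}p(\lambda),&j=0,\\\lambda,&j>0.\end{cases}$$
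For a noise word, the factor with $j=0$ is replaced by $\sigma^2\delta_0(d\lambda_0)$.

Fix a word and a slot $j$, with $j\ge1$ for a noise word. Write the word as $Af_jv$. Thus $A$ is the identity if $j=k$, and otherwise ends in $W_{I_{j+1}}$. The vector $v$ is $w_*$ if $j=0$, and otherwise begins with $W_{I_j}$ or equals $N_{I_1}$. Put $a=a_j$ and $b=b_j$, and let $f,g$ be continuous on $D$.

**Step 2: rotating $\Sigma$.** We use integration by parts on the orthogonal group, as in the Schwinger–Dyson equations (Anderson et al., 2010). Obtain $\tilde A,\tilde v$ by replacing each $W$ with $\tilde W$. Averaging over the ghosts shows that this does not change $\Phi$ of a word.

Condition on the samples, the ghosts and $w_*$. Then $\hat w$, all $\tilde W_I$ and all $N_I$ are fixed. With respect to Haar measure, $O$ has density
$$\pi(O)\propto\exp\Big(-\frac d2\operatorname{tr}(\Sigma^{-1}Y)-\frac d2w_*^\top p(\Sigma)^{-1}w_*\Big).$$
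Let $J_{lm}=e_le_m^\top-e_me_l^\top$, and let $\partial_{lm}$ be the derivative along $O\mapsto e^{\epsilon J_{lm}}O$. Then $\partial_{lm}h(\Sigma)=[J_{lm},h(\Sigma)]$ and $\partial_{lm}\log\pi=d\,\Gamma_{lm}$, where
$$\Gamma=[\Sigma^{-1},Y]+[p(\Sigma)^{-1},w_*w_*^\top].$$
For $u=f\tilde A^\top\hat w$ and $u'=g\tilde v$, invariance of Haar measure gives
$$\mathbb E\,u^\top\Gamma u'=-\frac1d\,\mathbb E\sum_{l,m}\partial_{lm}(u_lu'_m).$$

An occurrence of a function $h$ in $u=Bhz$ contributes
$$\operatorname{tr}(B)\langle u',hz\rangle-\operatorname{tr}(Bh)\langle u',z\rangle+O(1)$$
to the sum. This follows from the identity $\sum_{l,m}u_m'e_l^\top BJ_{lm}z=\operatorname{tr}(B)\langle u',z\rangle-z^\top Bu'$. Occurrences in $u'$ contribute the same expression with the roles exchanged and the opposite sign.

By Lemma A.2, only the leading occurrences $f$ and $g$ survive division by $d$. Their terms $\langle u,u'\rangle$ cancel, leaving
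$$\mathbb E\,u^\top\Gamma u'\to\tau(f)\Phi(Agv)-\tau(g)\Phi(Afv).\tag{8}$$

Now expand the left side of (8), using $[\Sigma^{-1},Y]=d^{-1}\sum_i[\Sigma^{-1},X_i+X_i']$. There are four kinds of terms.

1. *The inserted sample also occurs in $\tilde A$.* By Lemma A.2, only the adjacent factor $\tilde W_{I_{j+1}}$ matters. The contribution tends to
$$\tau(f)\Phi(Agv)-\tau(fa)\,\Phi\big(A\tfrac gav\big).$$
This is also correct when $j=k$, since then $a=1$ and the expression is zero.

2. *The inserted sample also occurs in $\tilde v$.* For $j\ge1$, Lemma A.2 gives the limit
$$\tau(gb)\,\Phi\big(A\tfrac fbv\big)-\tau(g)\Phi(Afv).\tag{9}$$
For $j=0$ there are no such terms.

3. *The second commutator in $\Gamma$.* For $j\ge1$ it contributes zero in the limit. Indeed, $\langle hw_*,\tilde v\rangle$ is conditionally centered with variance $O(1/d)$. For $j=0$ it contributes (9), because $w_*^\top hw_*=\tau(hp)+o(1)$ and $b=p$.

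4. *All samples are distinct.* Terms containing a ghost have mean zero, so only real samples remain.

Let $(\cdot)^{\ne}$ denote a product expanded over sample indices and restricted to distinct indices. Substituting the four contributions into (8) gives
$$\Phi\Big(\big(Af[\Sigma^{-1},W_{(0,t]}]gv\big)^{\ne}\Big)=\tau(fa)\,\Phi\big(A\tfrac gav\big)-\tau(gb)\,\Phi\big(A\tfrac fbv\big).\tag{10}$$

**Step 3: translating $w_*$.** Let $j=0$, and condition on $\Sigma$ and the samples. The posterior of $w_*$ is Gaussian. Its score is $d(\sigma^{-2}N_{(0,t]}-p(\Sigma)^{-1}w_*)$, which has mean zero. Therefore
$$\mathbb E\big\langle\hat w,A\tfrac fpw_*\big\rangle=\sigma^{-2}\,\mathbb E\langle\hat w,AfN_{(0,t]}\rangle.$$
If $k\ge1$, write $A=A'W_{I_1}$. Separating the repeated samples with Lemma A.2 yields
$$\sigma^{-2}\,\Phi\big((AfN_{(0,t]})^{\ne}\big)=\Phi\big(A\tfrac fpw_*\big)-\sigma^{-2}\tau(fa)\,\Phi(A'N_{I_1}).\tag{11}$$
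For $k=0$ the last term is absent, in agreement with $H_0(0)=0$.

**Step 4: only ordered insertions remain.** The complement of $I_1\cup\dots\cup I_k$ in $(0,t]$ consists of gaps $G_0<\dots<G_k$, some possibly empty. Split the left sides of (10) and (11) according to the time of the inserted sample.

- *The time lies in $G_l$ with $l<j$.* Then $W_{G_l}$ acts on a vector that begins with the later factor from $I_j$. Lemma A.3, with $u$ the left endpoint of $I_j$, shows that the contribution vanishes.
- *The time lies in $G_l$ with $l>j$.* Then $W_{I_{j+1}}$ acts on a vector that begins with the later factor from $G_l$. Lemma A.3 applies with $u$ the right endpoint of $I_{j+1}$.
- *The time lies in $G_j$.* The result is a combination of words of length $k+1$, evaluated by (7).
- *The time lies in some $I_l$.* We call these terms the remainder.

Divide each $I_l$ into $m$ equal parts. Apply (10) or (11) to each of the $m^k$ smaller boxes, and add the results. The right sides add up to those of the original box. The total remainder involves $O(d^{k+1}/m)$ index tuples, so it is $O(m^{-1/2})$ by Lemma A.1(b). As $m\to\infty$, the gap $G_j$ of the small box containing $s$ tends to $(s_j,s_{j+1})$.

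By (7), the commutator in (10) produces the factor $\lambda\lambda'(1/\lambda-1/\lambda')=\lambda'-\lambda$. Here $\lambda$ is the argument of $f$ and $\lambda'$ is the argument of $g$. So (10) becomes (4) for $H$, integrated against
$$(fa)(\lambda)\,(gb)(\lambda')\,\mu(d\lambda)\mu(d\lambda'),$$
the indicator of the box, and the factors of the other slots. Likewise, (11) becomes (4) with $j=0$ and $\lambda'=0$, integrated against $(fa)(\lambda)\mu(d\lambda)$ and the same remaining factors.

These test functions span dense subspaces. Hence $H$ is consistent, which proves part (a).

**Part (b).** By Lemma A.4 and (3), some ensemble has limiting risk at most $\mathcal R(t)+\delta$ in exact arithmetic. After each step, round all coordinates to multiples of $d^{-3}$ and clip them to $[-d^2,d^2]$. This uses $O(d\log d)$ bits.

Outside an event of superpolynomially small probability, $\|x_i\|^2\le2d$ and $|y_i|\le d$ for all $i$. In that case each update is nonexpansive, no clipping occurs for large $d$, and the accumulated rounding error is $O(d^{-3/2})$. The exceptional event contributes $o(1)$ to the risk, because the output is polynomially bounded. ∎

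### B.2 Proof of Theorem 3.4

Lemma A.5 gives continuity and monotonicity. The constraints define a closed affine subspace, so the minimum exists. By Lemma A.4, this subspace contains $\sum_lc_lF^{\eta_l}$ for every ensemble. The minimum is therefore at most $\mathcal R(t)+\sigma^2$.

Conversely, let $F$ be feasible and let $\theta<1$. By Lemma A.6, $F$ is a $\|\cdot\|_\theta$-limit of combinations $\sum_lc_lF^{\eta_l}$. Since $\nu$ has an atom at $0$, the sums $\sum_lc_l$ tend to $F_0(0)=1$. We may normalize them to equal $1$.

Define $\tilde\eta_l(s)=\theta\eta_l(\theta s)$ on $[0,t/\theta]$. A change of variables gives
$$\Big\|\sum_lc_lF^{\tilde\eta_l}\Big\|=\Big\|\sum_lc_lF^{\eta_l}\Big\|_\theta.$$
Thus $\mathcal R(t/\theta)+\sigma^2\le\|F\|_\theta^2\le\|F\|^2$. Let $\theta\to1$ and use continuity. ∎

### B.3 Proof of Theorem 3.5

In this proof $c$ and $C$ are absolute constants.

**Part (a).** Put $\alpha=2-\beta$ and
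$$\Psi(z)=\kappa^{-1}\big((1+z/\gamma)^\beta-1\big).$$
For $\lambda\in D$, the function $\Psi+\lambda$ has no zero in $\operatorname{Re}z>-\gamma$. Define real functions $G_\lambda,E_\lambda$ on $[0,\infty)$ by their Laplace transforms
$$\hat G_\lambda=\frac1{\Psi+\lambda},\qquad\hat E_\lambda=\frac{\Psi}{z(\Psi+\lambda)},$$
and put $E_0\equiv1$. Comparing transforms gives
$$G_{\lambda'}-G_\lambda=-(\lambda'-\lambda)\,G_{\lambda'}*G_\lambda,\qquad E_{\lambda'}-E_\lambda=-(\lambda'-\lambda)\,E_{\lambda'}*G_\lambda.$$
The second identity also holds for $\lambda'=0$. Consequently, for any horizon $u$, the functions
$$F_k(s;\lambda)=E_{\lambda_0}(s_1)\prod_{j=1}^k\big(-G_{\lambda_j}(s_{j+1}-s_j)\big),\qquad s_{k+1}=u,$$
satisfy (4) and $F_0(0)=1$. It remains to bound their norm.

Put $\xi=\frac12+i\omega$ and $y=\kappa\lambda-1\ge0$. The angle between $\xi^\beta$ and the negative real axis is at least $c(\alpha+1/|\xi|)$. Hence
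$$|\xi^\beta+y|\ge c\Big(\big||\xi|^\beta-y\big|+(\alpha+1/|\xi|)(|\xi|^\beta+y)\Big).\tag{12}$$
We claim that
$$\int_{\mathbb R}|\xi^\beta+y|^{-2}\,d\omega\le C\alpha^{-1}(1+y)^{1/\beta-2}.$$
For $y\le10$, the integrand is at most $C|\xi|^{-2\beta}$. For $y>10$, the region $|\xi|^\beta\notin[y/2,2y]$ contributes at most $Cy^{1/\beta-2}$. On the remaining region, substitute $q=|\xi|^\beta$. By (12), its contribution is at most
$$Cy^{1/\beta-1}\int_{\mathbb R}\frac{dq}{(q-y)^2+\alpha^2y^2}\le C\alpha^{-1}y^{1/\beta-2}.$$
This proves the claim.

On the line $z=\gamma(\xi-1)$ we have $\lambda\hat G_\lambda=(1+y)/(\xi^\beta+y)$. By (12), we also have $|\hat E_\lambda|\le C/(\alpha\gamma|\xi-1|)$ there. Plancherel's theorem gives
$$\int_0^\infty e^{\gamma u}\lambda^2G_\lambda(u)^2\,du\le\frac{C\gamma}\alpha(\kappa\lambda)^{1/\beta},\qquad\int_0^\infty e^{\gamma u}E_\lambda(u)^2\,du\le\frac C{\gamma\alpha^2}.$$

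Let $\chi=\int G_\lambda^2\,\rho(d\lambda)$ and $Q_0=\int_DE_\lambda^2\,\nu(d\lambda)$. If the constant in the definition of $\gamma$ is small enough, then $\int e^{\gamma u}\chi(u)\,du\le1/2$. Thus
$$\|F\|^2=\sum_{k\ge0}\big((\sigma^2+Q_0)*\chi^{*k}\big)(u)\le2\sigma^2+Q(u),\qquad Q=\sum_{k\ge0}Q_0*\chi^{*k}.$$
Since $\mathcal R(0)=\nu(D)$,
$$\int_0^\infty e^{\gamma u}Q(u)\,du\le\frac{C\,\mathcal R(0)}{\gamma\alpha^2}.$$
Theorem 3.4 gives $\mathcal R(t)-\sigma^2\le Q(u)$ for all $u\le t$. Integrating against $e^{\gamma u}$ over $[0,t]$, we obtain
$$\mathcal R(t)-\sigma^2\le\frac{C\,\mathcal R(0)}{\alpha^2(e^{\gamma t}-1)}.$$
This proves (a) for $\gamma t\ge1$. For $\gamma t<1$, use $\mathcal R(t)\le\mathcal R(0)$.

**Part (b).** Let $t=T(\varepsilon)$, which is finite by (a), and let $F$ be the minimizer in Theorem 3.4. Put $\bar F_k=\int_{\Delta_k}F_k\,ds$.

Apply (4) repeatedly in slot $0$, with nodes $z_1,\dots,z_k$. For almost every choice of nodes, this gives Newton's interpolation formula
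$$F_0(\lambda)=P_z(\lambda)+\bar F_k(\lambda,z_k,\dots,z_1)\prod_{l\le k}(\lambda-z_l),\qquad\deg P_z<k.$$
It holds for $\nu$-almost every $\lambda$, including $\lambda=0$.

Draw the nodes independently from the probability measure
$$\frac{\rho(dz)}{\mathrm{df}(\ell)\max\{\ell,z\}^2}.$$
For $\lambda\in[0,\ell]$ we have $|\lambda-z|\le\max\{\ell,z\}$. Cauchy–Schwarz on $\Delta_k$ therefore gives
$$\mathbb E_z\int_{[0,\ell]}(F_0-P_z)^2\,d\nu\le\frac{t^k}{k!\,\mathrm{df}(\ell)^k}\,\|F_k\|^2.$$
Choose $k=\lceil e^2t/\mathrm{df}(\ell)\rceil+3$. Since $\|F_k\|^2\le\varepsilon$, the right side is at most $\varepsilon/8$.

The atom of $\nu$ at $0$ has mass $\varepsilon/2$, and $\int_DF_0^2\,d\nu\le\varepsilon$. So some polynomial $P$ of degree less than $k$ satisfies
$$|P(0)|\ge\tfrac12,\qquad\int_{[1/\kappa,\ell]}P^2\,d\nu\le4\varepsilon.$$
By expansion in Legendre polynomials, the supremum of $|P|$ on $[1/\kappa,\ell]$ is at most $k$ times its root mean square there. Chebyshev's extremal inequality then gives
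$$\frac12\le C_{\mu,p,\ell}\;k\,q^k\sqrt\varepsilon,\qquad q=\frac{\sqrt{\kappa\ell}+1}{\sqrt{\kappa\ell}-1}.$$
Hence $\liminf_{\varepsilon\to0}k/\log(1/\varepsilon)\ge1/(2\log q)\ge c\sqrt{\kappa\ell}$. The definition of $k$ proves (b).

**Part (c).** For the upper bound, apply (a) with $2-\beta=1/(2\log(e\kappa))$. Then $(\kappa\lambda)^{1/\beta}\le C\sqrt{\kappa\lambda}$ on $D$.

For the lower bound, let $A=\sup_{\ell\in[2/\kappa,1]}\sqrt{\kappa\ell}\,\mathrm{df}(\ell)$. Taking $\ell=2/\kappa$ shows that $A\ge1/4$. Since $\mu([\ell,1])\le\mathrm{df}(\ell)$,
$$\bar\kappa=1+\int_{1/\kappa}^1\mu([\ell,1])\,\frac{\sqrt{\kappa\ell}}{2\ell}\,d\ell\le\sqrt2+\frac A2\log\kappa\le CA\log\kappa.$$
Now apply (b). ∎

### B.4 Proofs of the Corollaries

**Corollary 4.1.** For $\mu=\delta_1$, equation (2) becomes
$$\dot K=-(\eta+\eta')(K-\sigma^2)+\eta\eta'K,\qquad K(0)=r_0+\sigma^2.$$
Let $r$ solve $\dot r=-r^2/(r+\sigma^2)$ with $r(0)=r_0$, and put $\eta_*=r/(r+\sigma^2)$. Substitution shows that $K_{\eta_*,\eta'}=r+\sigma^2$ for every schedule $\eta'$.

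The family $F$ of any ensemble therefore satisfies $\langle F^{\eta_*},F\rangle=\|F^{\eta_*}\|^2$, and so $\|F\|\ge\|F^{\eta_*}\|$. Thus $\mathcal R=r$. Integrating the differential equation gives the formula. ∎

**Corollary 4.2.** Under $\mu$, the variable $x=\kappa\lambda$ has density comparable to $x^{-1-1/a}$ on $[1,\kappa]$.

If $a<2$, fix $\beta\in[3/2,2)$ with $\beta>a$. Then $\int x^{1/\beta}d\mu$ is bounded uniformly in $\kappa$, and Theorem 3.5(a) gives the upper bound. Part (b) with $\ell=2/\kappa$ gives the lower bound.

If $a>2$, then $\bar\kappa\asymp\kappa^{1/2-1/a}$ and $\mathrm{df}(1)\asymp\kappa^{-1/a}$. The upper bound follows from part (c), and the lower bound from part (b) with $\ell=1$. ∎
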